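\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bits}{\{-1,+1\}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\alg}{\mathcal{A}}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\odd}{odd}

\title{Limits of Local Potentials:\\ Linear Probe Complexity and Undecidable Round Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balliu et al.\ recently proved that in bounded-degree graphs every \emph{local potential problem}, such as finding a \emph{locally optimal cut}, can be solved in a polylogarithmic number of rounds of the LOCAL model. We prove three limits on how far this result can be extended.

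First, a small radius does not give a small volume. There is a constant $\Delta_0$ such that every randomized local computation algorithm for locally optimal cuts in $n$-node graphs of maximum degree $\Delta_0$ needs $\Omega(n)$ probes. In the worst case, reading the whole graph is therefore optimal up to a constant factor.

Second, a potential creates no new complexity gaps below $\log n$. Let $f(n)=O(\log n)$ be nondecreasing with $f(n^2)=O(f(n))$. If some locally checkable labeling problem has round complexity $\Theta(f)$, then so does some local potential problem. This holds in the deterministic, randomized, and quantum LOCAL models.

Third, it is undecidable whether a given local potential problem on input-labeled graphs of maximum degree $6$ takes $O(1)$ or $\Theta(\log n)$ rounds. This answers the decidability question of Balliu et al.\ in the negative.
\end{abstract}

\section{Introduction}

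Balliu, Boudier, d'Amore, Kuhn, Olivetti, Schmid, and Suomela~\cite{potential} showed that, in bounded-degree graphs, a local optimum of any sum of local costs can be found in a polylogarithmic number of communication rounds. In this work we ask what else such a potential guarantees. We show that it gives no sublinear bound on how much of the graph a node has to inspect, even for cuts (Section~\ref{ssec:cuts}). We also show that it does not simplify the landscape of round complexities below $\log n$, and does not make the round complexity decidable (Section~\ref{ssec:lpp}).

\subsection{Locally optimal cuts}\label{ssec:cuts}

A labeling $\ell\colon V\to\bits$ of a graph is a \emph{locally optimal cut} if no node shares its label with more than half of its neighbors. Flipping a node that violates this condition enlarges the cut. In a bounded-degree graph, sequential local search therefore finds a solution after $O(n)$ flips.

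\paragraph{Distance and volume.}
The LOCAL model measures how \emph{far} a node must look in order to choose its label. Local computation algorithms (LCAs)~\cite{rtvx} and the VOLUME model~\cite{volume} measure how \emph{many} nodes it must look at. An LCA is asked for the label of one node and may probe the graph adaptively. Its answers for different nodes must fit together into one solution.

In bounded-degree graphs, a $T$-round algorithm can be simulated with $2^{O(T)}$ probes~\cite{parnas}. This says nothing once $T$ exceeds $\log n$. The algorithm of~\cite{potential} does gather entire clusters of polylogarithmic radius, and such a cluster may be the whole graph. One could hope that a node only needs to follow the few chains of flips that matter to it, or to sample its surroundings.

\paragraph{Prior work.}
For constant degree, locally optimal cuts can be found in $O(\log^6 n)$ randomized and $\tilde O(\log^8 n)$ deterministic rounds~\cite{potential}. They require $\Omega(\log\log n)$ randomized and $\Omega(\log n)$ deterministic rounds~\cite{notsoweak}. Chang and Dolatabadi~\cite{introvert} give faster algorithms for the relaxation in which every node has a $(1/4-\varepsilon)$ fraction of its edges in the cut. We know of no lower bound on the probe complexity of locally optimal cuts beyond those that follow from round lower bounds.

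Other bounded-degree problems that are solved by repeatedly repairing local violations need few probes. For example, the Lov\'asz local lemma under a polynomial criterion needs $O(\log n)$ probes~\cite{lll}. In the other direction, Rosenbaum and Suomela~\cite{volume} constructed a locally checkable problem, designed for this purpose, with logarithmic round complexity and linear randomized volume complexity.

\paragraph{Our contribution.}
We determine the probe complexity of locally optimal cuts for every sufficiently large constant degree bound: it is $\Theta(n)$ (Theorem~\ref{thm:probes}). The lower bound allows shared randomness, probes to arbitrary nodes, and failure probability $1/3$. The hard instances are simple unweighted graphs without input labels. Each has a constant number of designated nodes, and it takes $\Omega(n)$ probes to label just these nodes in a way that extends to a locally optimal cut. By the simulation above, it also follows that $\Omega(\log n)$ randomized rounds are needed at these degrees.

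\paragraph{Open questions.}
Our degree bound is very large, and we have not tried to reduce it. We do not know the smallest degree at which linearly many probes are needed. Our argument also does not cover probes made in quantum superposition.

\subsection{Local potential problems}\label{ssec:lpp}

In a \emph{locally optimal problem} (LOP), every node has a cost that depends on the labels within constant distance. The task is to find a labeling in which no single node can lower the total cost by changing its own output. More generally, a \emph{local potential problem} is a locally checkable labeling problem (LCL)~\cite{ns} in which every violation can be repaired by a local change that lowers such a total cost. All problems that we construct are LOPs, so our results apply to both families.

\paragraph{Prior work.}
Balliu et al.~\cite{potential} identify the complexity landscape of this family as a key open question. They also ask whether one can decide, from the description of a problem, if it takes $O(\log^* n)$ or $\Omega(\log n)$ deterministic rounds.

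For general LCLs, there are infinitely many complexity classes between $\log\log^* n$ and $\log^* n$~\cite{classes}, and the round complexity is undecidable~\cite{ns,grids}. These results do not directly apply to potential problems. For example, the undecidability proof in~\cite{grids} separates $\Theta(\log^* n)$ from a polynomial complexity, which no potential problem has. The question in~\cite{potential} about quantum advantage is answered by Flin, Li, and Suomela~\cite{fls}. They solve every $O(\log^* n)$-round LCL in $O(1)$ quantum rounds, and this includes maximal independent set, which is a potential problem.

\paragraph{Our contribution.}
From any LCL $\Pi$ and any LOP $\Gamma$ we build an LOP whose round complexity is the minimum of theirs, up to a polynomial change in $n$ (Theorem~\ref{thm:min}). The same problem works in the deterministic, randomized, and quantum models. As in~\cite{potential}, problems may have input labels.

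Consider nondecreasing functions with $f(n^2)=O(f(n))$. Among these, the complexities of LOPs are exactly the complexities of LCLs that are dominated by the complexity of some LOP (Corollary~\ref{cor:landscape}). This includes all LCL complexities that are $O(\log n)$. For example, there are LOPs of deterministic complexity $\Theta((\log^* n)^\alpha)$ for every rational $0<\alpha\le1$, and there is an LOP for which randomness helps exponentially.

We then show that it is undecidable whether an LOP of degree bound $6$ takes $O(1)$ or $\Theta(\log n)$ rounds (Theorem~\ref{thm:undecidable}).

\paragraph{Open questions.}
For functions as above, the only part of the landscape question that remains specific to potential problems is the location of the ceiling. The upper bounds of~\cite{potential} show that it is polylogarithmic. We do not determine its exponent.

\subsection{New techniques and key ideas}

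\paragraph{Making a cut compute (Section~\ref{ssec:graph}).}
Locally optimal cuts in weighted graphs can simulate circuits, if the weights decrease geometrically from the inputs to the outputs~\cite{sy}. In an unweighted graph of bounded degree, weight has to be replaced by redundancy: a node is forced only if its inputs outvote the nodes that read it. Moreover, distant parts of the graph have no common notion of $+1$. We therefore store each bit as the product of two labels, and build a gadget that multiplies labels.

\paragraph{Redundancy that does not help the algorithm (Sections~\ref{ssec:encoding} and~\ref{ssec:technical}).}
If the redundancy came from plain repetition, an algorithm would read one copy of each bit. It would save a constant factor in each of $\Theta(\log n)$ levels, and we would not get a linear bound. We alternate two other steps instead.

The first step replaces a bit by a long block whose sum is a fixed multiple of the bit. This provides the margin needed for forcing, but half of the block reveals almost nothing. The second step masks all bits with products of random bits, which are shared along an expander. Unmasking a small set of bits then costs many probes per bit, although the string only doubles in length. Together, the two steps ensure that reading a $\delta$ fraction of one level is no better than reading a $\delta$ fraction of the level above, with the \emph{same} constant $\delta$ throughout.

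The mask is a standard expander-based generator with limited independence (see~\cite{siegel}). We analyze it with a closure argument of the kind used in proof complexity (see~\cite{ar}).

\paragraph{Any LCL can be a plateau (Sections~\ref{sec:landscape} and~\ref{sec:undecidable}).}
We let the nodes choose between solving $\Pi$ and solving $\Gamma$, with the same choice throughout a connected component. Such a choice is a known device for LCLs~\cite{grids}. Our observation is that a potential can enforce it. The solutions of $\Pi$ lie on a high plateau, and a single error starts a descent that converts the whole component to $\Gamma$. We then show that a fast algorithm must make the same choice on all instances.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and models}

Graphs are finite and simple, and need not be connected. We write $[m]=\{1,\dots,m\}$, and $\NN_r[v]$ for the set of nodes within distance $r$ of $v$. A \emph{half-edge} is a pair of a node and an incident edge.

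\paragraph{LOCAL models.}
Nodes exchange messages of unbounded size with their neighbors, through numbered ports, in synchronous rounds. Local computation is unrestricted. An algorithm is given $n$ and must work on all instances with at most $n$ nodes. In the deterministic model, nodes have distinct identifiers from $[n^c]$ for a fixed $c\ge1$. In the randomized model, they have private random bits instead, and the algorithm may fail with probability at most $1/n$. The quantum model additionally allows quantum computation and messages, without prior entanglement.

For a fixed model, $T_\Pi(n)$ is the least number of rounds in which $\Pi$ can be solved, or $\infty$ if it cannot be solved. It is nondecreasing in $n$. We use two standard properties of $T$-round algorithms (see~\cite{online} for the quantum model). The distribution of a node's output depends only on its radius-$T$ view. Nodes with disjoint radius-$T$ neighborhoods have independent outputs.

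\paragraph{Local computation algorithms.}
The input graph has node set $[n]$. A \emph{probe} names any node and returns the sorted list of its neighbors. An LCA receives $n$, a query node $v$, and a random string that is the same for all queries. It makes adaptive probes and returns a label $\ell(v)$. On every input graph, the labeling $\ell$ must be a solution with probability at least $2/3$. The probe complexity is the largest number of probes made for one query. Lower bounds in this model also apply to the more restrictive VOLUME model.

\subsection{Problems of interest}

An LCL is given by a degree bound $\Delta\ge1$, finite input and output alphabets for nodes and half-edges, a radius $r$, and a list of allowed labeled radius-$r$ neighborhoods. Every input-labeled graph of maximum degree at most $\Delta$ is an instance. A solution is an output labeling in which the neighborhood of every node is allowed.

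\begin{definition}[Locally optimal problem~\cite{potential}]
An LOP is given by a degree bound, alphabets, and a radius $r$ as above, together with a function that assigns a nonnegative \emph{cost} to each labeled radius-$r$ neighborhood. The \emph{potential} of a labeling is the sum of the costs of all nodes. A \emph{move at $v$} changes the outputs of $v$ and of its half-edges. It is \emph{improving} if it lowers the potential. A solution is a labeling without improving moves.
\end{definition}

Every LOP is an LCL. The formal definition in~\cite{potential} calls a move at $v$ improving only if it also lowers the cost of $v$ itself. All our statements and proofs hold under either convention.

\section{A linear probe lower bound for locally optimal cut}\label{sec:probes}

In this section we prove the following theorem.

\begin{theorem}\label{thm:probes}
There is a constant $\Delta_0$ such that every LCA for locally optimal cuts in $n$-node graphs of maximum degree at most $\Delta_0$ has probe complexity $\Omega(n)$.
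\end{theorem}

The bound is tight, since $n$ probes reveal the graph, after which the algorithm can run a fixed sequential local search.

\subsection{The encoding and the proof of the theorem}\label{ssec:encoding}

We use the following standard property of random regular bipartite graphs.

\begin{lemma}[see {\cite[Theorem 4.16]{hlw}}]\label{lem:expander}
There are constants $0<\gamma\le1$ and $M_0$ such that for every $M\ge M_0$ there is a simple $12$-regular bipartite graph $H_M$, with $M$ nodes on each side, in which every set $S$ of at most $\gamma M$ left nodes has at least $10|S|$ neighbors.
\end{lemma}

We identify each side of $H_M$ with $[M]$, and write $H_M(a)$ for the set of neighbors of a left node $a$. A \emph{unique neighbor} of $S$ is a right node with exactly one neighbor in $S$. Counting the $12|S|$ edges that leave $S$ shows that every set $S$ as in the lemma has at least $2\cdot10|S|-12|S|=8|S|$ unique neighbors.

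The next lemma says that half of a nearly balanced string says little about the sign of its sum. We prove it in Section~\ref{ssec:technical}.

\begin{lemma}\label{lem:coupling}
For every even $t>0$ and every $\varepsilon>0$ there are an even $K>t$ and a random pair $(u^{+1},u^{-1})$ of strings in $\bits^K$ with the following properties. For $b\in\bits$, the string $u^b$ is uniform among the strings with sum $tb$. With probability at least $1-\varepsilon$, the two strings agree in their first $K/2$ positions.
\end{lemma}

We now fix the constants
\[
  \delta=\gamma/2,\qquad t=24\cdot2^{27}+2,
\]
and let $K$ be given by Lemma~\ref{lem:coupling} for this $t$ and $\varepsilon=\delta/4$.

\begin{definition}[Encoding]
Let $m\ge M_0$, $M=Km$, and $y\in\bits^m$. Partition $[M]$ into consecutive blocks $B_1,\dots,B_m$ of size $K$. The random string $\Enc(y)=(x,w)\in\bits^{2M}$ is generated in two steps.
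\begin{enumerate}[noitemsep]
\item Choose $z\in\bits^M$ uniformly subject to $\sum_{a\in B_i}z_a=ty_i$ for all $i\in[m]$.
\item Choose $w\in\bits^M$ uniformly and independently, and set $x_a=z_a\prod_{b\in H_M(a)}w_b$ for all $a\in[M]$.
\end{enumerate}
\end{definition}

Every possible value $(x,w)$ of $\Enc(y)$ satisfies
\begin{equation}\label{eq:decode}
  \sum_{a\in B_i}x_a\prod_{b\in H_M(a)}w_b=t\,y_i\qquad\text{for all }i\in[m].
\end{equation}

The theorem follows from two lemmas. The first says that the encoding is of no use to an algorithm that reads only a $\delta$ fraction of it. Here algorithms are randomized and choose adaptively which positions to read.

\begin{lemma}\label{lem:hiding}
Let $m\ge M_0$, and let $\alg$ read at most $2\delta Km$ positions of a string of length $2Km$. There is an algorithm $\alg'$ that reads at most $\delta m$ positions of a string of length $m$ such that, for every $y$, the outputs $\alg'(y)$ and $\alg(\Enc(y))$ have total variation distance at most $e^{-\delta m/12}$.
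\end{lemma}

The second says that a locally optimal cut can be forced to undo any number of encodings.

\begin{lemma}\label{lem:graph}
There are absolute constants $C$ and $\Delta_0$ with the following property. Let $m_0\ge M_0$, $d\ge1$, and $m_j=(2K)^jm_0$. There are graphs $G(s)$, for $s\in\bits^{m_d}$, of maximum degree at most $\Delta_0$ on a common set of at most $Cm_d$ nodes, and there are nodes $p_i,q_i$ for $i\in[m_0]$, such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item The neighbors of each node depend on at most one fixed position of $s$.
\item Let $y^0\in\bits^{m_0}$, and let $y^{j+1}$ be a possible value of $\Enc(y^j)$ for each $0\le j<d$. Then every locally optimal cut $\ell$ of $G(y^d)$ satisfies $\ell(p_i)\ell(q_i)=y^0_i$ for all $i\in[m_0]$.
\end{enumerate}
\end{lemma}

We prove Lemma~\ref{lem:graph} in Section~\ref{ssec:graph} and Lemma~\ref{lem:hiding} in Section~\ref{ssec:technical}.

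\begin{proof}[Proof of Theorem~\ref{thm:probes}]
Fix a constant $m_0\ge M_0$ so large that $\sum_{j\ge0}e^{-\delta m_j/12}<1/6$. For large $n$, let $d$ be the largest integer with $Cm_d\le n$. Then $m_d>n/(2KC)$. Add isolated nodes to the graphs $G(s)$ so that their node set is $[n]$.

Suppose that an LCA makes at most $\delta m_d/(2m_0)$ probes per query. Let $\alg_d$ be the algorithm that, given $s$, runs the LCA on $G(s)$ for the $2m_0$ queries $p_i,q_i$ and outputs the string $(\ell(p_i)\ell(q_i))_{i\in[m_0]}$. By Lemma~\ref{lem:graph}(i), it reads at most $\delta m_d$ positions of $s$.

Let $y^0$ be uniformly random, and let $y^{j+1}=\Enc(y^j)$ with fresh randomness for each $j$. By Lemma~\ref{lem:graph}(ii), $\Pr[\alg_d(y^d)=y^0]\ge2/3$. For $j=d-1,\dots,0$, apply Lemma~\ref{lem:hiding} to $\alg_{j+1}$. This gives an algorithm $\alg_j$ that reads at most $\delta m_j$ positions. Conditioning on $y^0,\dots,y^j$ shows that
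\[
  \Pr[\alg_j(y^j)=y^0]\ge\Pr[\alg_{j+1}(y^{j+1})=y^0]-e^{-\delta m_j/12}.
\]
Hence $\Pr[\alg_0(y^0)=y^0]>1/2$. But $\alg_0$ always leaves a position of the uniform string $y^0$ unread, so it is correct with probability at most $1/2$. This contradiction shows that the probe complexity exceeds $\delta m_d/(2m_0)=\Omega(n)$.
\end{proof}

\subsection{The lower bound graph}\label{ssec:graph}

Throughout this subsection, $\ell$ is a locally optimal cut. Equivalently, $\ell(v)\sum_{u\sim v}\ell(u)\le0$ for every node $v$. This gives two rules, the second of which is also used in~\cite{potential}.
\begin{description}[noitemsep]
\item[Margin rule.] Suppose that the labels of some neighbors of $v$ sum to $S$, and that $v$ has fewer than $|S|$ other neighbors. Then $\ell(v)=-\sgn S$.
\item[Twin rule.] Nodes of odd degree with the same set of neighbors have the same label.
\end{description}

\paragraph{The product gadget.}
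The gadget is attached to $27$ disjoint pairs of nodes $P_1,\dots,P_{27}$, its \emph{inputs}, and to one further node, its \emph{target}. For each $\sigma\in\bits^{27}$ with $\prod_i\sigma_i=-1$, it has a new node $g_\sigma$ adjacent to the target. For each $i$, we connect $g_\sigma$ to $P_i$ as follows.
\begin{itemize}[noitemsep]
\item If $\sigma_i=+1$, we join $g_\sigma$ to both nodes of $P_i$.
\item If $\sigma_i=-1$, we add two new nodes and join each of them to $g_\sigma$ and to both nodes of $P_i$.
\end{itemize}
The new nodes have no other edges. The two nodes of an input pair receive the same neighbors from the gadget, and at most $2^{27}$ of them.

\begin{lemma}\label{lem:product}
If both nodes of $P_i$ have label $a_i$ for every $i$, then $\sum_\sigma\ell(g_\sigma)=-\binom{26}{13}\prod_ia_i$.
\end{lemma}
\begin{proof}
By the margin rule, each node placed between $P_i$ and $g_\sigma$ has label $-a_i$. The labels of the neighbors of $g_\sigma$ other than the target therefore sum to $2\sum_i\sigma_ia_i$. This has absolute value at least $2$, so $\ell(g_\sigma)=-\maj(\sigma_1a_1,\dots,\sigma_{27}a_{27})$, where $\maj$ denotes the sign of the sum.

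For $\pi\in\bits$, let $\mu_\pi$ be the sum of $\maj(b)$ over all $b\in\bits^{27}$ with $\prod_ib_i=\pi$. Negating $b$ negates both its majority and its product. Hence $\mu_{-1}=-\mu_{+1}$, and
\[
  \mu_{+1}=\frac12\sum_b\maj(b)\prod_ib_i=\sum_{b:\,\maj(b)=1}\ \prod_ib_i=\sum_{j=0}^{13}(-1)^j\binom{27}{j}=-\binom{26}{13}.
\]
As $\sigma$ varies, $(\sigma_ia_i)_i$ runs over all strings with product $\pi=-\prod_ia_i$. Thus $\sum_\sigma\ell(g_\sigma)=-\pi\mu_{+1}=-\binom{26}{13}\prod_ia_i$.
\end{proof}

\paragraph{Cells.}
The graph $G(s)$ has levels $0,\dots,d$, and level $j$ has one \emph{cell} for each position in $[m_j]$. A cell consists of a \emph{reference pair} and an \emph{output pair} of nodes. We say that a cell \emph{holds} the bit $\beta$ if its reference nodes have a common label $\rho$ and both of its output nodes have label $\rho\beta$. We take $p_i$ and $q_i$ to be a reference node and an output node of cell $i$ of level $0$.

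\paragraph{Edges between levels.}
Let $j<d$ and $M=Km_j$. The $2M$ cells of level $j+1$ correspond to the positions of a string $(x,w)$ as in the definition of $\Enc$. For each cell $i$ of level $j$, each of its two output nodes $o$, and each $a\in B_i$, we add a product gadget with target $o$. Its $1+2+24=27$ inputs are
\begin{itemize}[noitemsep]
\item the reference pair of cell $i$ of level $j$,
\item both pairs of the cell of level $j+1$ that corresponds to $x_a$, and
\item both pairs of each of the $12$ cells of level $j+1$ that correspond to $w_b$ with $b\in H_M(a)$.
\end{itemize}
Each cell of level $j+1$ is used by at most $24$ of these gadgets. So each of its nodes receives at most $24\cdot2^{27}=t-2$ neighbors from them.

After adding all gadgets, consider a reference pair on a level $j<d$. Its two nodes have the same neighbors. If their degree is even, we add one new node adjacent to both.

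\paragraph{The last level.}
For each cell $i$ of level $d$, we add a complete bipartite graph with new sides $Z_i$ and $W_i$, each of size $t+1$. We join both reference nodes to all of $Z_i$. We join both output nodes to all of $Z_i$ if $s_i=+1$, and to all of $W_i$ if $s_i=-1$.

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
The graph is simple. Its degrees, and the number of nodes added per cell, are bounded in terms of the absolute constants $K$ and $t$. There are at most $2m_d$ cells. The only edges that depend on $s$ join the output pair of a cell $i$ of level $d$ to $Z_i\cup W_i$, and they depend only on $s_i$. This proves the size and degree bounds and (i).

For (ii), we show by downward induction on $j$ that cell $i$ of level $j$ holds $y^j_i$.

Let $j=d$. The nodes of $Z_i$ have the same neighbors and have odd degree, namely $t+3$ or $t+5$. By the twin rule they have a common label $\zeta$. By the margin rule, the nodes of $W_i$ and the two reference nodes have label $-\zeta$. By the same rule, the output nodes have label $-\zeta$ if $y^d_i=+1$, and label $\zeta$ if $y^d_i=-1$. So the cell holds $y^d_i$.

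Let $j<d$, and write $y^{j+1}=(x,w)$. By the twin rule, the reference nodes of cell $i$ have a common label $\rho$. Let $o$ be one of its output nodes. By the induction hypothesis, each input pair of a gadget with target $o$ has a common label. In the gadget for $a\in B_i$, the product of these $27$ labels is $\rho\,x_a\prod_{b\in H_M(a)}w_b$. By Lemma~\ref{lem:product} and~\eqref{eq:decode}, the labels of the neighbors of $o$ in these $K$ gadgets sum to
\[
  -\binom{26}{13}\,\rho\,t\,y^j_i.
\]
The node $o$ has at most $t-2$ other neighbors, so the margin rule gives $\ell(o)=\rho\,y^j_i$.
\end{proof}

\subsection{Technical claims and proofs}\label{ssec:technical}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Write $K=2L$ and $t=2k$, and let $L\to\infty$. A string with sum $\pm t$ has $L\pm k$ entries equal to $+1$, and there are equally many strings of the two kinds. A prefix of length $L$ with $h$ entries equal to $+1$ has $\binom{L}{L\pm k-h}$ completions. For $|h-L/2|\le L^{2/3}$, the ratio of its probabilities under the two distributions is therefore
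\[
  \binom{L}{L+k-h}\bigg/\binom{L}{L-k-h}=\prod_{i=L-k-h+1}^{L+k-h}\frac{L-i+1}{i}.
\]
There are $t$ factors, and each tends to $1$ uniformly in this range of $h$. Under either distribution, $h$ is hypergeometric with mean $(L\pm k)/2$ and variance at most $L$. By Chebyshev's inequality, it lies in this range with probability tending to $1$.

Hence the total variation distance between the two prefix distributions is at most $\varepsilon$ for large $L$. Couple the prefixes so that they agree with probability at least $1-\varepsilon$, and complete each of them according to its conditional distribution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hiding}]
Let $M=Km$, so that $\alg$ reads at most $2\delta M=\gamma M$ positions. We may assume that no algorithm reads a position twice. We undo the two steps of the encoding in turn.

\emph{Removing the mask.} Fix $z$, and let $(x,w)$ be generated from it. For $S\subseteq[M]$, let $\odd(S)$ be the set of right nodes of $H_M$ with an odd number of neighbors in $S$. For $I,J\subseteq[M]$, define
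\[
  U(I,J)=\bigcup\,\{S\subseteq I:\odd(S)\subseteq J\}.
\]
This set can only grow when $I$ or $J$ grows. The distribution of $(x_I,w_J)$ is determined by the expectations of the products $\prod_{a\in S}x_a\prod_{b\in S'}w_b$ with $S\subseteq I$ and $S'\subseteq J$. Such an expectation equals $\prod_{a\in S}z_a$ if $S'=\odd(S)$, and is $0$ otherwise. So the distribution of $(x_I,w_J)$ depends only on the restriction of $z$ to $U(I,J)$.

Suppose that $|I|+|J|\le\gamma M$, and write $U=U(I,J)$. Let $b$ be a unique neighbor of $U$, adjacent to $a\in U$. There is a set $S\subseteq U$ with $a\in S$ and $\odd(S)\subseteq J$. The node $b$ has exactly one neighbor in $S$, so $b\in J$. Since $|U|\le|I|\le\gamma M$, the set $U$ has at least $8|U|$ unique neighbors. Hence
\[
  |U|\le|J|/8\le\delta M/4.
\]

We define an algorithm $\mathcal B$ that has access to $z$ and simulates $\alg$. Whenever $\alg$ asks for a position, let $I$ and $J$ be the positions of $x$ and $w$ requested so far, including the new one. Algorithm $\mathcal B$ reads the positions of $z$ in $U(I,J)$ that it has not yet read. It then knows the distribution of $(x_I,w_J)$, and it samples the new answer conditioned on the previous ones.

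Once the random bits of $\alg$ are fixed, a sequence of requests and answers occurs exactly when the requested positions have the stated values. The simulation is therefore exact, even though $\alg$ is adaptive. For every $z$, algorithm $\mathcal B$ has the same output distribution as $\alg(x,w)$ and reads at most $\delta Km/4$ positions.

\emph{Removing the blocks.} Algorithm $\alg'$ has access to $y$. For each block $B_i$, it independently draws a pair $(u^{+1},u^{-1})$ as in Lemma~\ref{lem:coupling}. Call the block \emph{exposed} if the two strings differ somewhere in their first $K/2$ positions. If more than $\delta m/2$ blocks are exposed, $\alg'$ stops with an arbitrary output. Each block is exposed independently with probability at most $\delta/4$, so by a Chernoff bound this happens with probability at most $e^{-\delta m/12}$.

Otherwise $\alg'$ simulates $\mathcal B$. It answers the $j$th request that $\mathcal B$ makes inside $B_i$ with the $j$th entry of the string $u^{y_i}$ drawn for this block. It reads $y_i$ only if the $j$th entries of the two strings differ. The blocks of $z$ are independent, and the distribution of each is invariant under permutations of its positions. Without the stopping rule, the answers would therefore have exactly the right distribution. This gives the bound on the total variation distance.

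Finally, $\alg'$ reads $y_i$ only if $B_i$ is exposed or $\mathcal B$ reads more than $K/2$ positions in $B_i$. There are at most $\delta m/2$ blocks of the first kind, and at most $(\delta Km/4)/(K/2)=\delta m/2$ of the second.
\end{proof}

\section{The landscape of locally optimal problems}\label{sec:landscape}

We now return to round complexity. Unless a model is named, each statement in this section holds in each of the three LOCAL models. The problems that we construct do not depend on the model.

\begin{theorem}\label{thm:min}
From an LCL $\Pi$ and an LOP $\Gamma$ one can construct an LOP $\Pi\vee\Gamma$, whose degree bound exceeds the larger of theirs by one, such that for all $n\ge3$,
\begin{align*}
  T_{\Pi\vee\Gamma}(n)&\le\min\{T_\Pi(n),T_\Gamma(n)\}+2,\\
  T_{\Pi\vee\Gamma}(n^3)&\ge\min\{T_\Pi(n),T_\Gamma(n),n-2\}.
\end{align*}
If $\Gamma$ has integer costs, then so does $\Pi\vee\Gamma$, and the construction is computable.
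\end{theorem}

To apply the theorem, we need an LOP whose complexity we know exactly.

\begin{lemma}\label{lem:ceiling}
There is an LOP $\Gamma_0$ with degree bound $5$ and integer costs such that $T_{\Gamma_0}(n)=\Theta(\log n)$.
\end{lemma}

We first derive the consequences. Call a function $f\colon\mathbb N\to[1,\infty)$ \emph{tame} if it is nondecreasing and $f(n^2)=O(f(n))$. A tame function is at most polylogarithmic. As usual, complexity $\Theta(1)$ means $O(1)$.

\begin{corollary}\label{cor:landscape}
Let $f$ be tame. Some LOP has complexity $\Theta(f)$ if and only if some LCL has complexity $\Theta(f)$ and some LOP has complexity $\Omega(f)$. If $f(n)=O(\log n)$ and an LCL $\Pi$ has complexity $\Theta(f)$, then so does the LOP $\Pi\vee\Gamma_0$.
\end{corollary}
\begin{proof}
The conditions are necessary because every LOP is an LCL. Conversely, let $T_\Pi=\Theta(f)$ and $T_\Gamma=\Omega(f)$. Theorem~\ref{thm:min} gives $T_{\Pi\vee\Gamma}=O(f)$. With $k=\lfloor n^{1/3}\rfloor$, it also gives $T_{\Pi\vee\Gamma}(n)\ge T_{\Pi\vee\Gamma}(k^3)=\Omega(f(k))$. For large $n$ we have $f(n)\le f(k^4)=O(f(k))$. The last claim follows from Lemma~\ref{lem:ceiling}.
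\end{proof}

\begin{corollary}
There are LOPs of deterministic complexity $\Theta(\log^\alpha\log^* n)$ for every rational $\alpha\ge1$, and $\Theta((\log^* n)^\alpha)$ for every rational $0<\alpha\le1$. There is an LOP of deterministic complexity $\Theta(\log n)$ and randomized complexity $\Theta(\log\log n)$.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:landscape} to the LCLs with these complexities from~\cite{classes}, and to sinkless orientation~\cite{sinkless,ckp,gs}.

The deterministic algorithms in~\cite{classes} are stated for connected graphs with exactly $n$ nodes, but this affects only constant factors. Given such a $T$-round algorithm for an LCL of radius $r$, solve components of diameter at most $2(T+r+2)$ by brute force, and run the algorithm on the others. In the latter components, every radius-$(T+r)$ view also occurs in a connected $n$-node graph, obtained by subdividing an edge outside the view. So all constraints are satisfied.
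\end{proof}

\subsection{Combining an LCL with a potential}

\paragraph{Inputs and outputs.}
Let $\Delta_\Pi$ and $\Delta_\Gamma$ be the two degree bounds. An input of $\Pi\vee\Gamma$ consists of an input labeling for $\Pi$, an input labeling for $\Gamma$, and a \emph{role} in $\{\Pi,\Gamma,\text{idle}\}$ for each node. Let $G^\Pi$ be the subgraph induced by the nodes of role $\Pi$ that have at most $\Delta_\Pi$ neighbors of role $\Pi$. This is an instance of $\Pi$. Define $G^\Gamma$ in the same way.

An output consists of an output labeling for $\Pi$, an output labeling for $\Gamma$, and a \emph{mode} for each node, which is \emph{high} or \emph{low}.

\paragraph{Costs.}
Choose $r\ge1$ so that the radius-$r$ neighborhood of a node determines whether it belongs to $G^\Pi$ or $G^\Gamma$, whether it satisfies the constraint of $\Pi$ in $G^\Pi$, and what its cost under $\Gamma$ is in $G^\Gamma$. None of these depends on the modes. Let $Q$ be the largest cost of $\Gamma$. The cost of a node $v$ is the sum of three terms:
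\begin{enumerate}[label=(\alph*),noitemsep]
\item the number of edges at $v$ with at least one high endpoint;
\item $1$ if $v$ is high, belongs to $G^\Pi$, and violates the constraint of $\Pi$ there, and $0$ otherwise;
\item $Q$ if $\NN_r[v]$ contains a high node, and otherwise the cost of $v$ under $\Gamma$ in $G^\Gamma$, taken to be $0$ if $v$ is not in $G^\Gamma$.
\end{enumerate}

\begin{lemma}\label{lem:solutions}
On a connected graph with at least two nodes, a labeling solves $\Pi\vee\Gamma$ if and only if one of the following holds:
\begin{enumerate}[label=(\roman*),noitemsep]
\item all nodes are high, and the outputs for $\Pi$ solve $\Pi$ on $G^\Pi$;
\item all nodes are low, and the outputs for $\Gamma$ solve $\Gamma$ on $G^\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the move that turns a high node $v$ low and changes nothing else. It increases no term at any node. It decreases term (a) at $v$ if $v$ has a low neighbor, and it decreases term (b) at $v$ if that term is $1$. By connectivity, a solution that contains a high node therefore satisfies (i).

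Suppose that (i) holds. After any single move, every edge still has a high endpoint and every set $\NN_r[u]$ still contains a high node. Terms (a) and (c) are thus unchanged, and term (b) was $0$ everywhere. So no move is improving.

Finally, suppose that all nodes are low. A move that turns $v$ high increases term (a), cannot decrease term (b), and sets term (c) to its maximum at every node within distance $r$. It affects no other node, so it is not improving. A move that keeps $v$ low changes all costs exactly as it does under $\Gamma$ in $G^\Gamma$. So the labeling is a solution if and only if (ii) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
For the upper bound, an isolated node outputs a labeling of minimum cost. Every other node spends two rounds to learn whether it and its neighbors belong to $G^\Pi$ and $G^\Gamma$. If $T_\Pi(n)\le T_\Gamma(n)$, these nodes all output high and solve $\Pi$ on $G^\Pi$. Otherwise they all output low and solve $\Gamma$ on $G^\Gamma$. The remaining outputs are arbitrary. Lemma~\ref{lem:solutions} shows that this is correct.

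For the lower bound, let $\alg$ solve $\Pi\vee\Gamma$ on graphs with at most $n^3$ nodes in $T\le n-3$ rounds. We show that $T_\Pi(n)\le T$ or $T_\Gamma(n)\le T$. A \emph{tail} is a path of $n-1$ idle nodes, with fixed inputs and ports, that is attached to the rest of the graph by one edge at one end. Its other end is its \emph{tip}. The radius-$T$ view of the tip lies inside the tail.

We claim that there is a fixed mode that every tip outputs, always in the deterministic model and with probability at least $1-n^{-3}$ in the other two. Consider the graph formed by attaching two tails to each other. By Lemma~\ref{lem:solutions}, its two tips have the same mode in every solution.
\begin{itemize}
\item In the deterministic model, the mode of a tip is a function of the sequence of identifiers on its tail. Two disjoint sequences can appear together in this graph, so they give the same mode. Any two sequences are both disjoint from some third one. Hence the function is constant.
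\item In the other models, every tip is high with the same probability $\pi$, and the two tips of this graph are independent. Hence $n^{-3}\ge2\pi(1-\pi)\ge\min\{\pi,1-\pi\}$.
\end{itemize}

Suppose that the fixed mode is high. Given an instance of $\Pi$ with at most $n$ nodes, give all its nodes role $\Pi$, fill in the missing inputs in a fixed way, and attach a tail to every node. The new graph $G$ respects the degree bound and has at most $n^2$ nodes, and $G^\Pi$ is the given instance. We run $\alg$ on $G$, with each original node simulating its own tail. In the deterministic model, the node with identifier $i$ uses the identifiers $(i-1)n+1,\dots,in$ for itself and its tail. These are at most $n^{c+1}\le(n^3)^c$.

With probability at least $1-(n+1)n^{-3}\ge1-1/n$, and always in the deterministic model, $\alg$ succeeds and all tips are high. Every component of $G$ contains a tip, so by Lemma~\ref{lem:solutions} the outputs solve $\Pi$ on the given instance. Thus $T_\Pi(n)\le T$. If the fixed mode is low, the same argument with role $\Gamma$ gives $T_\Gamma(n)\le T$.
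\end{proof}

\subsection{A problem of logarithmic complexity}

\begin{proof}[Proof of Lemma~\ref{lem:ceiling}]
The input gives a bit to each node and marks some half-edges. If exactly one half-edge at $u$ is marked and it leads to $v$, then $u$ is a \emph{child} of $v$. Every node thus has at most one parent. A node is \emph{inner} if it has exactly four children, and is a \emph{source} otherwise. Each node outputs a bit. A source has cost $2$ if its output differs from its input bit, and cost $0$ otherwise. An inner node that agrees with exactly $a$ of its children has cost $\max\{0,2-a\}$.

For the upper bound, the sources output their input bits in step $0$. An inner node waits until three of its children have decided, and outputs the majority of these three bits in the next step. A node that is undecided after step $j\ge1$ has two children that were undecided after step $j-1$. By induction, there are at least $2^j$ walks of length $j$ that start at this node and always move to a child. Since parents are unique, these walks end at distinct nodes, so $2^j\le n$. All nodes therefore decide within $O(\log n)$ rounds. The resulting potential is $0$, so the labeling is a solution.

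For the lower bound, take a complete $4$-ary tree of depth $h=\Theta(\log n)$ with at most $n$ nodes. Give input bit $\beta$ to all leaves and input bit $0$ to all other nodes. Suppose that some node does not output $\beta$, and take a deepest such node. Flipping its output lowers its cost from $2$ to $0$, raises the cost of its parent by at most $1$, and changes no other cost. So in every solution the root outputs $\beta$. With fewer than $h$ rounds, the output distribution of the root does not depend on $\beta$. The algorithm then fails with probability at least $1/2$ for one value of $\beta$.
\end{proof}

\section{Undecidability}\label{sec:undecidable}

\begin{theorem}\label{thm:undecidable}
No algorithm can distinguish the following two cases, given the description of an LOP with input labels, degree bound $6$, and integer costs that is promised to satisfy one of them:
\begin{enumerate}[label=(\roman*),noitemsep]
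\item the problem takes $O(1)$ rounds in all three LOCAL models;
\item the problem takes $\Theta(\log n)$ rounds in all three LOCAL models.
\end{enumerate}
\end{theorem}

We reduce from the domino problem. A \emph{tile} is a unit square with colored sides. A finite set $\tau$ of tiles \emph{tiles} a region if the region can be covered by unrotated copies so that touching sides have equal colors. Berger~\cite{berger} proved that it is undecidable whether $\tau$ tiles the plane. By compactness, if $\tau$ does not tile the plane, then it fails to tile some finite square.

\paragraph{The problem $\Pi_\tau$.}
The degree bound is $4$. The input gives each node a tile from $\tau$, declares some nodes to be \emph{sources}, and gives each source a bit. It may also mark half-edges as \emph{west} or \emph{south}. If exactly one half-edge at $v$ is marked west, we write $W(v)$ for the neighbor to which it leads. We define $S(v)$ in the same way for south. These are the \emph{predecessors} of $v$. A node $v$ that is not a source is \emph{regular} if:
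\begin{itemize}[noitemsep]
\item $W(v)$ and $S(v)$ are defined, and their tiles fit to the west and to the south of the tile of $v$, respectively; and
\item either both predecessors are sources, or neither is and $S(W(v))$ and $W(S(v))$ are defined and equal.
\end{itemize}
Each node outputs $0$, $1$, or $\bot$. A source must output its bit. If both predecessors of a regular node output the same bit, the node must output this bit too. There are no other constraints, and $\Pi_\tau$ is an LCL.

\begin{lemma}\label{lem:tiling}
In all three models, $\Pi_\tau$ takes $\Omega(\sqrt n)$ rounds if $\tau$ tiles the plane, and $O(1)$ rounds otherwise.
\end{lemma}
\begin{proof}
Suppose that $\tau$ tiles the plane. Take the grid graph on the points $(-a,-b)$ with $a,b\ge0$ and $a+b\le h$, where $h=\Theta(\sqrt n)$ is chosen so that there are at most $n$ points. Label it with a valid tiling and with the true directions. Let the points with $a+b=h$ be the sources, all with the same bit $\beta$. All other nodes are regular, so the origin must output $\beta$. It has distance $h$ from every source. With fewer than $h$ rounds, an algorithm therefore fails with probability at least $1/2$ for one value of $\beta$.

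Now suppose that $\tau$ does not tile the $(k+1)\times(k+1)$ square, and consider any instance. We assign ranks inductively. Sources have rank $0$. A regular node whose predecessors both have a rank gets one more than the larger of their ranks. All other nodes remain unranked.

We claim that both predecessors of a node $v$ of rank $j\ge1$ have rank $j-1$. This is clear if they are sources. Otherwise they have the common predecessor $S(W(v))=W(S(v))$. By induction on $j$, each of their ranks exceeds its rank by one, so their ranks are equal.

Suppose that some node $v$ has rank $2k$. The maps $W$ and $S$ commute at every node of rank at least $2$. For $0\le a,b\le k$, the node reached from $v$ by $a$ west steps and $b$ south steps therefore does not depend on the order of the steps. Placing its tile at $(-a,-b)$ gives a valid tiling of the $(k+1)\times(k+1)$ square, a contradiction. By the claim, all ranks are therefore less than $2k$.

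In $O(k)$ rounds, the ranked nodes can thus compute their outputs in order of rank. A source outputs its bit. Any other ranked node outputs the common bit of its predecessors if there is one, and $\bot$ otherwise. All remaining nodes output $\bot$. An unranked regular node has an unranked predecessor, so its constraint holds as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undecidable}]
Given $\tau$, construct the LOP $\Pi_\tau\vee\Gamma_0$. It has degree bound $6$ and integer costs. By Theorem~\ref{thm:min} and Lemmas~\ref{lem:ceiling} and~\ref{lem:tiling}, its complexity in all three models is $\Theta(\log n)$ if $\tau$ tiles the plane, and $O(1)$ otherwise. An algorithm that distinguishes these cases would decide the domino problem.
\end{proof}

\end{document}
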